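# Convergence-Rate Limits of V2I-Based Platooning with Delay and Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a roadside unit (RSU) can make a platoon of point-mass vehicles converge. The RSU applies a linear time-invariant law to the spacing errors and their rates. The data are at least $\tau$ old, and the oldest age used averages at most $T$ over the followers. The gains may couple all vehicles and are not bounded. We prove that the exponential decay rate never exceeds an explicit function $\Gamma(T)$, whatever the platoon size. Its values include $\Gamma(\tau)\approx1.362/\tau$ and $\Gamma(2\tau)=2/\tau$, and it grows logarithmically in $T$. For every $T>\tau$, string stable laws approach this bound as the platoon grows. In this model, centralized control of a suitably sized platoon is strictly faster than all look-ahead control if and only if $T\ne2\tau$. In particular, three followers without memory can beat the single-vehicle optimum $(2-\sqrt2)/\tau$. The bound also limits the rate that is compatible with a given handover overlap when RSUs exchange no stored data.

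## I. Introduction

In platooning based on vehicle-to-infrastructure (V2I) communication, an RSU collects the driving state information (DSI) of all vehicles and computes all of their commands. Wang, Duan, Lai, Mu and Li [1] proposed such a design with a common delay $\tau$. They derived gain regions for plant and string stability, and observed in simulations that the gains strongly affect the time needed to settle. Their law uses little of what the RSU knows, since each follower reacts only to the latest states of itself, its predecessor and the leader. We ask how much faster the platoon could converge if the RSU used every vehicle's DSI, possibly with a buffer.

Much of the work on limits of platooning concerns the time headway of look-ahead laws [2], [3]. For the decay rate, the closest results concern scalar delay equations, where a real root of maximal multiplicity can be dominant [4], [5]. For a double integrator with delayed position and velocity feedback, this gives the rate $(2-\sqrt2)/\tau$. Memory and intentional delays are known to accelerate consensus [6], [7], and centralized and decentralized control have been compared under latency [8]. These network results rely on decoupling into scalar modes. An RSU can instead use matrix gains that do not commute. The number of free parameters then grows quadratically with the platoon size, and scalar limits no longer apply. We know of no earlier result that determines the best rate for such laws.

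The contributions are as follows.

- **A Limit for Every Platoon Size:** No linear time-invariant law with delay $\tau$ and mean memory horizon at most $T$ has a decay rate above $\Gamma(T)$.
- **Laws That Approach the Limit:** For every $T>\tau$, long platoons approach $\Gamma(T)$ with string stability. For $T\ge2\tau$, the same buffer length can be used for every follower.
- **The Benefit of Centralization:** For $T\neq2\tau$, no platoon of fixed size approaches $\Gamma(T)$. Hence long platoons beat every look-ahead law when $T>\tau$ and $T\ne2\tau$. For $T=\tau$, a three-follower example does so.
- **Convergence Rate and Handover:** If RSUs exchange no stored data, the required dual-connectivity time grows exponentially with the desired rate.

The proofs use several classical ideas. These are Krein's positivity condition for continuous kernels [9], Sarason's uniqueness argument [10], which also underlies the delay problem of [11], and the placement of zeros according to a positive measure, as in weighted polynomial approximation [12].

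Section II gives the model, and Section III states the main results. Section IV treats handover, Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. System Descriptions

As in [1], there are a leader $0$ and $M$ followers, with $\dot x_i=v_i$ and $\dot v_i=u_i$ for the followers. The spacing errors are
$$e_i=x_i-x_{i-1}+hv_o+l,$$
where $h$ is the time headway, $v_o$ the target velocity and $l$ the standstill distance. Put $w_1=u_1$ and $w_i=u_i-u_{i-1}$ for $i\ge2$. The RSU can choose $w$ freely, and $\ddot e=w-\dot v_0\mathbf e_1$, where $\mathbf e_1$ is the first unit vector.

A *law* has the form
$$w(t)=-\int\big[dA(\theta)\,e(t-\theta)+dB(\theta)\,\dot e(t-\theta)\big]+k_0\big(v_0(t-\tau)-v_o\big)\mathbf e_1. \tag{1}$$
Here $k_0$ is real, and $A,B$ are real $M\times M$ matrices of finite measures whose $k$th columns are supported in $[\tau,T_k]$. We call $T_k$ the *horizon* of $e_k$ and $\frac1M\sum_kT_k$ the *mean horizon*. The law is *memoryless* if every $T_k=\tau$.

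The characteristic function is
$$\Delta(s)=\det\big(s^2I+K(s)\big),\qquad K(s)=\int e^{-\theta s}\big(dA(\theta)+s\,dB(\theta)\big).$$
The *decay rate* is $\gamma=-\max\{\operatorname{Re}s:\Delta(s)=0\}$. It is the worst-case exponential rate of the errors behind a leader at speed $v_o$ [13]. Plant stability means $\gamma>0$. We write $\gamma_M(T)$ for the supremum of $\gamma$ over laws with $M$ followers and mean horizon at most $T$.

The response to the leader's motion is a scalar multiple of $E(s)=(s^2I+K(s))^{-1}\mathbf e_1$. A plant stable law is *string stable* if, for some $\vartheta<1$,
$$|E_i(j\omega)|\le\vartheta\,|E_{i-1}(j\omega)|\qquad\text{for all real }\omega\text{ and }2\le i\le M.$$
A *look-ahead law* is one with $K$ lower triangular.

**Remark 1:** The law of [1] is a memoryless look-ahead law. It has
$$\Delta(s)=\big(s^2+(\eta s+\lambda)e^{-\tau s}\big)^M,$$
where $\lambda=K_x+K_{x_o}$ and $\eta=K_xh+K_v+K_{v_o}$ in terms of its four positive gains. The class (1) does not include predictors that store past commands [14] or time-varying gains [15]. Our bounds do not apply to those controllers.

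## III. Stability Analysis

For $T>0$, define
$$\Gamma(T)=\frac1\tau\begin{cases}x\cot(x/2), & T<2\tau,\quad \dfrac{\sin x}{x}=\dfrac{T}{2\tau},\quad 0<x<\pi,\\[2mm] 2,&T=2\tau,\\[1mm] x\coth(x/2), & T>2\tau,\quad \dfrac{\sinh x}{x}=\dfrac{T}{2\tau},\quad x>0.\end{cases} \tag{2}$$
This is a continuous increasing bijection of $(0,\infty)$, and we denote its inverse by $T_*$. As $T\to\infty$,
$$\tau\Gamma(T)=\ln(T/\tau)+\ln\ln(T/\tau)+o(1).$$

### A. Limit on Plant Stability

**Theorem 1.** *For every $M\ge1$ and $T\ge\tau$, we have $\gamma_M(T)\le\Gamma(T)$. In particular, every memoryless law has decay rate below $1.362/\tau$.*

*Proof.* See Appendix A.

### B. Approaching the Limit with String Stability

**Theorem 2.** *Let $d\ge\tau$, $0<\gamma<\Gamma(d)$ and $\epsilon>0$. The following hold for all sufficiently large $M$.*

1. *There is a string stable law with decay rate above $\gamma$ and mean horizon at most $d+\epsilon$. At least $(1-\epsilon)M$ spacing errors enter it only through their values at the single age $d$.*
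2. *If $d\ge2\tau$, there is a string stable law with decay rate above $\gamma$ and $T_k\le d$ for every $k$.*

*Consequently,*
$$\lim_{M\to\infty}\gamma_M(T)=\Gamma(T)\qquad\text{for every }T>\tau .$$

*Proof.* See Appendix B.

**Remark 2:** The case $d=\tau$ shows that $\Gamma(\tau)$ can be approached while an arbitrarily small fraction of the errors is buffered. Both constructions use the followers as a delay line whose taps give the RSU a long memory. They control the asymptotic rate only, and their gains and transients may be very large.

### C. Benefit of Centralized Control

The determinant of a look-ahead law is a product of single-follower characteristic functions, and at least one of these has horizon at most the mean. A look-ahead law with mean horizon at most $T$ therefore has decay rate at most $\gamma_1(T)$.

**Theorem 3.**

1. *If $T\ge\tau$ and $T\ne2\tau$, then $\gamma_M(T)<\Gamma(T)$ for every $M$.*
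2. *For every $M$, $\gamma_M(2\tau)=2/\tau$.*
3. *We have $\gamma_1(\tau)=(2-\sqrt2)/\tau$. There is a memoryless string stable law for three followers with a strictly larger decay rate.*

*Hence, for $T\ge\tau$, we have $\sup_M\gamma_M(T)>\gamma_1(T)$ if and only if $T\ne2\tau$.*

*Proof.* See Appendix C.

**Remark 3:** The value of $\gamma_1(\tau)$ is the known triple-root optimum (cf. [4]), and we include its short proof for completeness. At the endpoint $T=\tau$ we do not determine the exact limit. We prove only that
$$(2-\sqrt2)/\tau<\sup_M\gamma_M(\tau)\le\Gamma(\tau).$$

## IV. Convergence Rate and Handover

Dual connectivity is used in [1] to keep the platoon controlled during handover. A law with memory places a further demand on it. Suppose that no stored data pass between RSUs, and that the incoming RSU listens for a time $T_{\rm dc}$ before taking over. To reproduce the commands of the outgoing RSU, it needs $T_k\le\tau+T_{\rm dc}$ for all $k$. Theorems 1 and 2 give the following.

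**Corollary 1.** *Under this handover rule, a decay rate $\gamma>0$ requires $T_{\rm dc}\ge T_*(\gamma)-\tau$. If $\gamma\ge2/\tau$, every strictly larger $T_{\rm dc}$ suffices for all large $M$, with string stability.*

Let $\ell_{\rm th}$ be the longitudinal coverage radius, $\mathcal D$ the platoon length and $\ell_{\rm ISLD}$ the distance between RSUs. If listening requires the whole platoon to be covered by both RSUs, then $v_oT_{\rm dc}\le2\ell_{\rm th}-\mathcal D-\ell_{\rm ISLD}$. Thus
$$\ell_{\rm ISLD}\le2\ell_{\rm th}-\mathcal D-v_o\max\{0,\,T_*(\gamma)-\tau\}. \tag{3}$$

**Remark 4:** Without its last term, (3) is the spacing rule of [1]. The new term grows like $v_oe^{\gamma\tau}/\gamma$ as $\gamma\to\infty$.

## V. Numerical Results

The table evaluates (2). Its last row is the extra overlap $v_o(T-\tau)$ for $\tau=0.3$ s and $v_o=24$ m/s, values taken from [1, Table I].

| $T/\tau$ | 1 | 1.5 | 2 | 4 | 10 | 100 |
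|---|---|---|---|---|---|---|
| $\tau\Gamma(T)$ | 1.362 | 1.721 | 2 | 2.734 | 3.784 | 6.493 |
| Overlap (m) | 0 | 3.6 | 7.2 | 21.6 | 64.8 | 712.8 |

For comparison, every gain choice certified by [1, Theorem 2] has decay rate below $0.18/\tau$. To see this, set $\tau=1$. That theorem requires $\eta\le1/2$ and $\lambda\le K_vK_{v_o}\le\eta^2/4$. The function $s^2e^s+\eta s+\lambda$ is positive at $0$. It is negative at $-\eta/2$ if $\eta\le0.36$, and at $-0.18$ if $0.36\le\eta\le0.5$. So it has a root in $(-0.18,0)$.

Retuning the same law gives $0.586/\tau$, and string stability is retained by taking $K_x$ and $K_v$ small. By Theorem 1, no memoryless law can improve on this by a factor above $2.33$.

## VI. Conclusions

For linear time-invariant V2I control of point-mass vehicles, we found the best decay rate of long platoons for every mean horizon $T>\tau$. Coupling the followers beats look-ahead control at every horizon except $2\tau$. The exact memoryless limit and the effect of bounds on the gains remain open.

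## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $\Delta$ be a real entire function with*
$$|\Delta(s)|\le C(1+|s|)^n\max(1,e^{-L\operatorname{Re}s}),$$
*and suppose that $\Delta(s)/s^n\to1$ as $|s|\to\infty$ in every right half-plane. If $\Delta$ has no zero in $\operatorname{Re}s\ge x$, then in that half-plane*
$$|\Delta(2x-s)|\le e^{L(\operatorname{Re}s-x)}|\Delta(s)|,\qquad \operatorname{Re}\frac{\Delta'(s)}{\Delta(s)}\ge-\frac L2. \tag{A.1}$$

*Proof.* The function $e^{-L(s-x)}\Delta(2x-s)/\Delta(s)$ is bounded and analytic in the half-plane, and has modulus one on its boundary. The Phragmén–Lindelöf principle gives the first inequality. Differentiating it in the normal direction gives the second on the boundary line. The same argument applies to every larger $x$. ∎

For $\gamma>0$, define a compact self-adjoint operator on $L^2(0,\tau)$ by
$$(\mathcal J_\gamma\varphi)(t)=\int_0^\tau e^{\gamma|t-t'|}\varphi(t')\,dt'.$$

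**Lemma 2.** *The least eigenvalue of $\mathcal J_\gamma$ is $-T_*(\gamma)/2$. It has an eigenfunction with*
$$\varphi''=\kappa^2\varphi,\quad \varphi(\tau)=-\varphi(0)=1,\quad \varphi'(0)=\varphi'(\tau)=\gamma,\quad \kappa^2=\gamma^2-\frac{4\gamma}{T_*(\gamma)}. \tag{A.2}$$

*Proof.* The function $y=\mathcal J_\gamma\varphi$ is the unique solution of
$$y''=\gamma^2y+2\gamma\varphi,\qquad y'(0)=-\gamma y(0),\qquad y'(\tau)=\gamma y(\tau).$$
An eigenvalue $-\mu/2<0$ thus corresponds to a solution of $y''=\kappa^2y$ with these boundary conditions, where $\kappa^2=\gamma^2-4\gamma/\mu<\gamma^2$. The largest $\mu$ corresponds to the largest $\kappa^2$.

Solutions that are even about $\tau/2$ require $\kappa\tanh(\kappa\tau/2)=\gamma$. This is impossible for $-\pi^2/\tau^2\le\kappa^2<\gamma^2$. Odd solutions require $\kappa\coth(\kappa\tau/2)=\gamma$. The left side increases from $0$ to $\infty$ as $\kappa^2$ runs over $(-\pi^2/\tau^2,\infty)$, so there is exactly one solution in that range. For it,
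$$\mu=\frac{4\gamma}{\gamma^2-\kappa^2}=\frac{2\sinh\kappa\tau}{\kappa}.$$
This is (2) with $x=|\kappa|\tau$. ∎

Now take a law with mean horizon at most $T$ and decay rate above some $\gamma>0$. Expanding the determinant by columns shows that Lemma 1 applies with $n=2M$ and $L=MT$. Hence $\Phi=\Delta'/(M\Delta)$ satisfies
$$\operatorname{Re}\Phi(s)\ge-T/2\qquad(\operatorname{Re}s\ge-\gamma). \tag{A.3}$$

In every right half-plane, $\Delta/s^{2M}=\det(I+K/s^2)=1+O(e^{-\tau\operatorname{Re}s}/|s|)$ for large $|s|$. Cauchy's estimate gives
$$\Phi(s)=2/s+O(e^{-\tau\operatorname{Re}s}/|s|). \tag{A.4}$$
By the Paley–Wiener theorem, $\Phi$ is the Laplace transform of a function $g$ with $e^{\gamma t}g\in L^2(0,\infty)$ and $g=2$ on $(0,\tau)$.

For real $\varphi\in L^2(0,\tau)$, Parseval's identity and (A.3) now give
$$0\le\frac1{2\pi}\int\big(T+2\operatorname{Re}\Phi(-\gamma+j\omega)\big)|\hat\varphi(j\omega)|^2d\omega=T\|\varphi\|^2+2\langle\mathcal J_\gamma\varphi,\varphi\rangle,$$
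where a hat denotes the Laplace transform. By Lemma 2, $T\ge T_*(\gamma)$, that is, $\gamma\le\Gamma(T)$. ∎

## Appendix B: Proof of Theorem 2

We first construct a suitable characteristic function and then realize it by a law.

### 1) Construction of the characteristic function

**Lemma 3.** *Let $\gamma'>0$, and let $R$ be a real rational function with $R(\infty)=1$. Write $\log R=\hat\rho$ for large $\operatorname{Re}s$, and let $m$ be a positive integer with*
$$m\ge4\int_0^\tau|\rho(t)|e^{\gamma't}dt.$$
*There is a real $g\in L^1(0,\tau)$ such that $|\hat g|\le1/2$ on $\operatorname{Re}s\ge-\gamma'$, and $R(1+\hat g)^m-1$ is the transform of a function vanishing on $(0,\tau)$.*

*Proof.* Use the Banach algebra $L^1((0,\tau),e^{\gamma't}dt)$ with truncated convolution and an adjoined unit. In it, $R$ corresponds to $\exp\rho$. Take $g=\exp(-\rho/m)-1$, whose norm is at most $e^{1/4}-1<1/2$. ∎

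**Lemma 4.** *Let $d\ge\tau$, $0<\gamma<\Gamma(d)$ and $0<\delta<1$. There is a constant $C$ such that, for all large $n$ and $m=\lceil\delta n\rceil$, some real smooth function $f$ has the following properties.*

- *(a) It vanishes for $t\le\tau$ and is a polynomial of degree below $2n$ for $t\ge nd+m\tau+1$.*
- *(b) The function $s^{2n}(1+\hat f)$ is entire, and its modulus is at least $C^{-n}(1+|s|)^{2n}$ on $\operatorname{Re}s\ge-\gamma$.*
- *(c) $|f^{(k)}(t)|\le C^{n+k}$ for all $k\ge0$ and $m\tau+1<t<nd$.*

*Proof.* Choose $\gamma<\gamma'<\Gamma(d)$. Put $d_0=T_*(\gamma')<d$ and $a(t)=2e^{\gamma'|t|}$.

*Step 1: a distribution of roots.* In the space of even real functions in $H^1(-\tau,\tau)$, let $\mathcal C(d_0)$ be the set of functions
$$\psi(t)=\int_0^\infty\cos\omega t\,d\sigma(\omega)-\frac{d_0}\pi\int_0^\Omega\cos\omega t\,d\omega, \tag{B.1}$$
where $\Omega\ge0$ and $\sigma$ is a finite nonnegative measure of compact support. This set is convex, because $\Omega$ can be increased by adding mass to $\sigma$. We claim that $a$ lies in its closure.

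Otherwise, a continuous linear functional $\Lambda$ satisfies $\Lambda(a)<\inf_{\mathcal C(d_0)}\Lambda$. Varying $\sigma$ shows that $\tilde\Lambda(\omega)=\Lambda(\cos\omega\,\cdot)\ge0$. Varying $\Omega$ then shows that $\tilde\Lambda$ is integrable and
$$\Lambda(a)<-\frac{d_0}\pi\int_0^\infty\tilde\Lambda(\omega)\,d\omega. \tag{B.2}$$
Regard $\Lambda$ as an even distribution supported in $[-\tau,\tau]$. Its Fourier transform is $\tilde\Lambda$, so it is a continuous positive definite function.

By the Fejér–Riesz–Akhiezer theorem [16, Thm. 7.5.1], such a function has the form $\int\varphi(t+t')\overline{\varphi(t')}\,dt'$ with $\varphi\in L^2(0,\tau)$. Then (B.2) reads
$$d_0\|\varphi\|^2+2\langle\mathcal J_{\gamma'}\varphi,\varphi\rangle<0,$$
which contradicts Lemma 2. This proves the claim.

Rescale a close approximant by a factor near one, and use $\mathcal C(d_1)\subset\mathcal C(d)$ for $d_1\le d$. We obtain $\psi\in\mathcal C(d)$ with
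$$\psi(0)=2,\qquad\|\psi'-a'\|_{L^2(0,\tau)}<\frac{\delta}{8\sqrt\tau}. \tag{B.3}$$
Let $\sigma$ and $\Omega$ now refer to this $\psi$. The mass of $\sigma$ is $2+d\Omega/\pi$.

*Step 2: discrete roots.* Put $L=nd$, $N=\lfloor L\Omega/2\pi\rfloor$ and $p=s+\gamma'$. Choose frequencies $\omega_1,\dots,\omega_{n+N}$ in a fixed bounded interval so that the measure with mass $2/n$ at each $\omega_i$ converges weakly to $\sigma$. Then
$$\psi_n(t)=\frac2n\Big(\sum_{i=1}^{n+N}\cos\omega_it-\sum_{k=1}^N\cos\frac{2\pi kt}L\Big)$$
converges to $\psi$ in $C^1[0,\tau]$, and $\psi_n(0)=2$. Define
$$R(s)=\frac{\prod_{i=1}^{n+N}(p^2+\omega_i^2)}{s^{2n}\prod_{k=1}^N\big(p^2+(2\pi k/L)^2\big)}.$$
Its logarithm is the transform of $\rho(t)=ne^{-\gamma't}(a(t)-\psi_n(t))/t$. Since $|a-\psi_n|\le\sqrt t\,\|a'-\psi_n'\|_{L^2(0,\tau)}$, (B.3) gives
$$\int_0^\tau|\rho|e^{\gamma't}dt\le\delta n/4$$
for large $n$. Take $g$ from Lemma 3 and set
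$$F_1=R\,(1+\hat g)^m\,(1-e^{-Lp}).$$

The last factor cancels the nonzero poles of $R$, so $s^{2n}F_1$ is entire. Also, $F_1-1$ is the transform of a measure supported in $[\tau,\infty)$. For $t>L+m\tau$, its density is the residue of $F_1e^{st}$ at $0$, which is a polynomial of degree below $2n$.

On $\operatorname{Re}s\ge-\gamma$, every linear factor of $R$ other than $s$ has modulus comparable to $1+|s|$, uniformly in $n$. There are $O(n)$ such factors. Hence
$$|s^{2n}F_1|\ge C^{-n}(1+|s|)^{2n}.$$
For large $n$, we also have $|F_1-1|\le1/4$ on this half-plane outside a disc that depends on $n$.

*Step 3: smoothing.* Let $b\ge0$ be smooth, with integral one and support in $[0,\varepsilon]$, where $\varepsilon\le1$. Define $f$ by $\hat f=(F_1-1)\hat b$. Then (a) holds.

For small $\varepsilon$, we have $|\hat f|\le1/2$ on the half-plane outside the disc just mentioned. Inside it, $s^{2n}(1+\hat f)\to s^{2n}F_1$ uniformly as $\varepsilon\to0$. This gives (b).

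Finally, for $m\tau+1<t<L$,
$$f(t)=\frac1{2\pi j}\oint R\,(1+\hat g)^m\,\hat b\,e^{st}\,ds .$$
The contour is a circle, independent of $n$, that encloses the poles of $R$ at distance at least one. The integrand is at most $C^n$ in modulus, and (c) follows. ∎

We also need a fast single-follower loop. Apply Lemma 3 to $R=(1+\gamma'/s)^2$ and smooth as in Step 3. This gives a function
$$\Theta(s)=s^2+\hat k(s),\qquad k\text{ smooth and supported in }[\tau,T_\Theta], \tag{B.4}$$
with no zeros in $\operatorname{Re}s\ge-\gamma$. The horizon $T_\Theta$ depends only on $\tau$ and $\gamma$.

### 2) Proof of part 1

Take $f$ from Lemma 4. Let $\chi$ be smooth, equal to $0$ for $t\le\tau$ and to $1$ for $t\ge\tau+d$. Put
$$f_k(t)=\chi(t-kd)f^{(2k-2)}(t)\quad(1\le k\le n),\qquad f_{n+1}=0,$$
$$q_k(t)=(f_k''-f_{k+1})(t+kd).$$
With $G=e^{-ds}/s^2$ and $C_0=s^2(\hat f-\hat f_1)$, telescoping gives
$$1+\hat f=1+C_0/s^2+\sum_{k=1}^n\hat q_kG^k. \tag{B.5}$$
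The kernel of $C_0$ and the functions $q_k$ with $k<n$ are supported in $[\tau,\tau+2d]$. By (a), $q_n$ is supported in $[\tau,\tau+d+m\tau+1]$.

We next reduce the dimension of the span of the $q_k$. For $k<n$,
$$q_k=(\chi\phi_k)''-\chi(\cdot-d)\phi_k'',\qquad\phi_k(t)=f^{(2k-2)}(t+kd). \tag{B.6}$$
For all but $m+O(1)$ indices $k$, the interval $kd+[\tau,\tau+2d]$ lies in the range covered by (c). For these indices, replace $\phi_k$ in (B.6) by its Taylor polynomial of degree below $m$ at $\tau$.

By (c), each $q_k$ changes by at most $C_1^n/m!$, and its support remains in $[\tau,\tau+2d]$. On $\operatorname{Re}s\ge-\gamma$, the product of (B.5) with $s^{2n}$ therefore changes by at most
$$C_2^n(1+|s|)^{2n}/m!,$$
where $C_1,C_2$ do not depend on $n$. Since $m\ge\delta n$, this is less than the lower bound in (b) for large $n$. No zero is created in the half-plane.

The modified kernels can be written as $q_k=\sum_{i=1}^Jc_{ik}r_i$ with $J\le3m$. Here $r_J=q_n$, and the other $r_i$ are smooth and supported in $[\tau,\tau+2d]$. Consider a block of $n+J$ spacing errors $y_1,\dots,y_n,z_1,\dots,z_J$, with closed-loop equations
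$$\begin{aligned}(s^2+C_0)Y_1+\Theta\sum_i\hat r_iZ_i&=0,\\ s^2Y_k-e^{-ds}Y_{k-1}&=0\qquad(2\le k\le n),\\ \Theta Z_i-e^{-ds}\sum_kc_{ik}Y_k&=0\qquad(1\le i\le J).\end{aligned}$$
This is a law of the form (1), because each $\Theta\hat r_i$ has a smooth kernel supported in a compact subset of $[\tau,\infty)$. Eliminating all variables except $Y_1$ shows that the determinant is
$$\Theta^Js^{2n}\Big(1+C_0/s^2+\sum_k\hat q_kG^k\Big).$$
It has no zeros in $\operatorname{Re}s\ge-\gamma$.

The errors $y_2,\dots,y_n$ are used only at age $d$. The remaining $J+1$ horizons sum to at most $C_3m$, where $C_3$ depends only on $\tau$, $d$ and $\gamma$. Fix $\delta$ small and then $n$ large. The mean horizon of the block is then below $d+\epsilon/2$, and the fraction of exceptional errors is below $\epsilon/2$.

For large $M$, give $e_1$ the loop (B.4). Divide the other errors into copies of the block, and give the boundedly many leftover errors the loop (B.4) as well. The required bounds on the horizons hold. Since $K$ is block diagonal and $e_1$ forms its own block, $E_i=0$ for $i\ge2$. The law is therefore string stable. ∎

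### 3) Proof of part 2

Choose $d_1\in[\tau,d)$ with $\gamma<\Gamma(d_1)$. Apply Lemma 4 with $d_1$, $n=M$ and a small $\delta$. For large $M$, the function $f$ is a polynomial for $t\ge(M-1)d$.

Use smooth cutoffs to make $f$ vanish near the points $d,\frac32d,2d,\dots,(M-1)d$. The change can be arbitrarily small in $L^1(e^{\gamma t}dt)$. By (b), $\Delta=s^{2M}(1+\hat f)$ still has no zero in $\operatorname{Re}s\ge-\gamma$.

Split $f$ at these points into consecutive smooth pieces $f_0,\dots,f_{2M-3}$. For $1\le k\le M-1$, put
$$C_k=s^{2k}e^{(k-1)ds}\hat f_{2k-2},\qquad D_k=s^{2k+2}e^{(k-1/2)ds}\hat f_{2k-1}.$$
All of these have smooth kernels supported in $[\tau,d]$, because $d/2\ge\tau$. For $D_{M-1}$, we also use the fact that the last piece is eventually a polynomial of degree below $2M$.

The system with left-hand sides
$$s^2Y_1+\sum_{k<M}C_kY_k+e^{-ds/2}Y_M,\qquad s^2Y_k-e^{-ds}Y_{k-1}\ \ (1<k<M),\qquad s^2Y_M-\sum_{k<M}D_kY_k$$
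uses only ages in $[\tau,d]$. Elimination shows that its determinant is $\Delta$.

It remains to obtain string stability. With an input in the first equation, $Y_k=G^{k-1}Y_1$ for $k<M$ and $Y_M=ZY_1$, where
$$G=e^{-ds}/s^2,\qquad Z=s^{-2}\sum_{k<M}D_kG^{k-1}.$$
The function $Z(j\omega)$ decays faster than every power of $\omega$. Since $D_{M-1}(0)=\Delta(0)\ne0$, for $i<M$ we have
$$Z/G^{i-1}\sim(-1)^{M-i}\Delta(0)\,\omega^{-2(M-i)}\qquad(s=j\omega\to0).$$
Choose $\alpha_i\ne0$ small, with the sign of $(-1)^{M-i}\Delta(0)$. Then $\operatorname{Re}(\alpha_iZ/G^{i-1})\ge-1/2$ for every $\omega\neq0$.

Consequently, the functions
$$1+\alpha_1Z,\quad G+\alpha_2Z,\quad\dots,\quad G^{M-2}+\alpha_{M-1}Z,\quad Z$$
have bounded successive ratios on the imaginary axis. Indeed, no denominator vanishes for $\omega\ne0$, and each ratio has finite limits at $0$ and at infinity.

Define the law in terms of the spacing errors by the substitution
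$$e_i=\varepsilon^{i-1}(y_i+\alpha_iy_M)\quad(i<M),\qquad e_M=\varepsilon^{M-1}y_M.$$
This constant similarity preserves $\Delta$, the age interval $[\tau,d]$ and the input direction $\mathbf e_1$. It gives $|E_i|\le C\varepsilon|E_{i-1}|$ on the imaginary axis, so the law is string stable for small $\varepsilon$.

The limit in Theorem 2 follows from part 1 with $d<T$, Theorem 1 and the continuity of $\Gamma$. ∎

## Appendix C: Proof of Theorem 3

### 1) No fixed platoon approaches the limit when $T\ne2\tau$

Fix $M$ and write $\Gamma=\Gamma(T)$. Suppose that laws with mean horizon at most $T$ have decay rates tending to $\Gamma$. Let $\Delta_\nu$ and $\Phi_\nu$ be as in Appendix A, and put
$$S_\nu=\frac{\Phi_\nu}{T+\Phi_\nu},\qquad W=\frac2{Ts+2}.$$
By (A.3), $|S_\nu|\le1$ to the right of the roots. By (A.4), $e^{\tau s}(S_\nu-W)$ is bounded on $\operatorname{Re}s\ge0$. The maximum principle bounds it by $2$ there.

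Hence $|\Phi_\nu-2/s|\le Ce^{-\tau\operatorname{Re}s}$ on some half-plane $\operatorname{Re}s\ge x_0$, with $C$ and $x_0$ independent of $\nu$. Integration from $+\infty$ bounds $\log(\Delta_\nu/s^{2M})$ uniformly there. The first inequality of (A.1) then makes the $\Delta_\nu$ locally uniformly bounded in the whole plane.

A subsequence converges to a nonzero entire function $\Delta_*$. The associated $S_*$ is bounded by one for $\operatorname{Re}p>0$, where $p=s+\Gamma$, and $S_*-W=O(e^{-\tau\operatorname{Re}s})$.

We identify $S_*$ by Sarason's argument [10], taking transforms in the variable $p$. Let $\varphi$ be the eigenfunction (A.2) for $\gamma=\Gamma$. On $(0,\tau)$, put
$$y(t)=2\int_0^te^{\Gamma(t-t')}\varphi(t')\,dt',\qquad x=T\varphi+y,$$
and extend these functions by zero. Then
$$\|x\|^2-\|y\|^2=T\big(T\|\varphi\|^2+2\langle\mathcal J_\Gamma\varphi,\varphi\rangle\big)=0.$$

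The filter $W=(2/s)/(T+2/s)$ maps $x$ to a function equal to $y$ on $(0,\tau)$. So does $S_*$, since the two filters agree up to time $\tau$. As $S_*$ is a contraction and $\|x\|=\|y\|$, its output must be exactly $y$. Thus $S_*=\hat y/\hat x$ and $\Phi_*=\hat y/\hat\varphi$.

Put $D(p)=p-\Gamma+(p+\Gamma)e^{-\tau p}$. From (A.2), we obtain $\hat\varphi=-D/(p^2-\kappa^2)$. Moreover, $y'=\Gamma y+2\varphi$ and $y(\tau)=2(\mathcal J_\Gamma\varphi)(\tau)=-T$. Therefore
$$\frac{\Delta_*'}{M\Delta_*}=\frac2s-\frac{T(p^2-\kappa^2)e^{-\tau p}}{sD(p)}. \tag{C.1}$$

The function $D$ vanishes at $p=j\omega$ whenever $\tau\omega-2\arctan(\omega/\Gamma)\in2\pi\mathbb Z$. For large such $\omega$, the residue of (C.1) is
$$\frac{T(\omega^2+\Gamma^2)-4\Gamma}{\tau(\omega^2+\Gamma^2)-2\Gamma}=\frac T\tau+\frac{2\Gamma(T-2\tau)}{\tau\big(\tau(\omega^2+\Gamma^2)-2\Gamma\big)}.$$
If $T\ne2\tau$, these residues converge to $T/\tau$ without ever equalling it. But every residue of the left side of (C.1) is an integer divided by $M$. This is a contradiction. ∎

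### 2) The case $T=2\tau$

Set $\tau=1$ and fix $0<\gamma<2$. By Theorem 1 and diagonal repetition, it suffices to construct one follower with decay rate above $\gamma$.

Let $z=e^{-s-2}$. The zeros of $s+(s+4)z$ satisfy $\tanh(p/2)=p/2$, where $p=s+2$. They lie on $\operatorname{Re}s=-2$, because $\tan x=x$ has only real roots. The square of this function would require acceleration feedback, so we replace its highest derivatives by finite differences.

Put
$$\beta(q)=\frac{1-e^{-q}}q,\qquad b_\pm(s)=\frac1N\sum_{i=1}^N\beta(\pm\varepsilon^is),$$
$$F=1+2zb_++z^2b_-+\frac{8z(1+z)}s+\frac{16z^2}{s^2}.$$
Then $s^2F$ is the characteristic function of a law (1) with ages in $[1,2]$. As $\varepsilon\to0$, it converges locally uniformly to $(s+(s+4)z)^2$. It remains to exclude large zeros in $\operatorname{Re}s\ge-\gamma$, uniformly in small $\varepsilon$.

For $\operatorname{Re}s\ge0$, we have $|2zb_++z^2b_-|\le2e^{-2}+e^{-4}<1/2$.

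Now let $-\gamma\le\operatorname{Re}s\le0$. Terms with $\varepsilon^i|s|\le\sqrt\varepsilon$ equal $1+O(\sqrt\varepsilon)$, and terms with $\varepsilon^i|s|\ge1/\sqrt\varepsilon$ equal $O(\sqrt\varepsilon)$. At most one index lies between these ranges, and its term is bounded. Thus, for some $r\in[0,1]$,
$$F=1-r+r(1+z)^2+O\big(1/N+\sqrt\varepsilon+1/|s|\big).$$
The main term is bounded away from zero, because $|z|\le e^{\gamma-2}<1$ implies $(1+z)^2\notin(-\infty,0]$. Taking $N$ large and then $\varepsilon$ small completes the proof. ∎

### 3) The memoryless case

Set $\tau=1$, $s_0=-2+\sqrt2$, $\sigma=s-s_0$ and $\ell(s)=s^2e^s+\eta s+\lambda$.

*One follower.* Suppose that $e^{-s}\ell$ has no zeros in $\operatorname{Re}s>-\gamma$. Lemma 1 gives $\operatorname{Re}(\ell'/\ell)\ge1/2$ there, so $\ell'$ has no zeros there. Applying the lemma to $e^{-s}\ell'$ shows the same for $\ell''=(s^2+4s+2)e^s$. Hence $\gamma\le2-\sqrt2$.

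From now on, take $\eta=(2\sqrt2-2)e^{s_0}$ and $\lambda=(10\sqrt2-14)e^{s_0}$. Integration by parts gives
$$e^{-s}\ell(s)=\sigma^3\int_0^1q(t)e^{-\sigma t}dt,\qquad q(t)=1+2s_0t+\tfrac12s_0^2t^2.$$
The function $q$ decreases strictly from $1$ to $0$, and
$$\sigma\int_0^1qe^{-\sigma t}dt=1-\int_0^1(-q')e^{-\sigma t}dt .$$
The right side is nonzero for $\operatorname{Re}\sigma\ge0$ and $\sigma\ne0$. Thus $s_0$ is a triple root, and all other roots lie strictly to its left.

*Three followers.* Take $K=e^{-s}((\eta s+\lambda)I+X(\sigma))$, where $X$ is a real $3\times3$ matrix that is affine in $\sigma$. Then
$$\Delta=e^{-3s}\det(\ell I+X).$$
The polynomial $\det(yI+X)-y^3$ belongs to the nine-dimensional space
$$V=\operatorname{span}\{y^i\sigma^k:\ i+k\le3,\ i\le2\}.$$
We show that the nine roots of $\ell^3$ at $s_0$ can all be moved to the left.

*Step 1: every small element of $V$ is realizable.* For a small constant $c>0$, let
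$$X_0=c\begin{pmatrix}0&1&0\\ \sigma&0&1\\0&-\sigma&0\end{pmatrix}.$$
Then $X_0^3=0$ and $\operatorname{adj}(yI+X_0)=y^2I-yX_0+X_0^2$. The entries of this adjugate span all polynomials of degree at most two in $(y,\sigma)$. Multiplying them by $1$ and $\sigma$ spans $V$. So the map $X\mapsto\det(yI+X)-y^3$ has a surjective derivative at $X_0$. By the implicit function theorem, each small $P\in V$ is obtained from some $X=X_0+O(\|P\|)$.

*Step 2: the map $P\mapsto P(\ell,\sigma)\bmod\sigma^9$ is a bijection on $V$.* For $n\ge2$,
$$\ell^{(n)}(s_0)=(n-2)(n-3+2\sqrt2)e^{s_0}.$$
Hence $\ell$ is a nonzero multiple of $\sigma^3U$, where
$$U=\sum_{k\ge0}c_k\sigma^k,\qquad c_k=\frac{6(k+1)(1+k/\sqrt8)}{(k+3)!}.$$
A nonzero element of the kernel would give
$$\alpha+q_2U+\sigma^3q_1U^2=O(\sigma^6),$$
with a constant $\alpha$ and polynomials $q_i$ of degree at most $i$. If $\alpha=0$, then $q_2=q_1=0$. So we may take $\alpha=1$, which gives
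$$(U^{-1}+q_2)^2=O(\sigma^6),\qquad U^{-2}+q_2U^{-1}=-\sigma^3q_1+O(\sigma^6).$$
These imply $U^{-2}=q_2^2-2\sigma^3q_1+O(\sigma^6)$, so the coefficient of $\sigma^5$ in $U^{-2}$ would vanish. That coefficient is
$$-2c_5+6c_1c_4+6c_2c_3-12c_1^2c_3-12c_1c_2^2+20c_1^3c_2-6c_1^5=-\frac{203}{25600}-\frac{3821}{179200\sqrt8},$$
which is nonzero. The map is injective, and hence bijective.

*Step 3: moving the roots.* By continuity, the corresponding map to the first nine Taylor coefficients at $s_0-\varepsilon$ is bijective for small $\varepsilon>0$. Those coefficients of $\ell^3$ are $O(\varepsilon)$. Hence some $P_\varepsilon\in V$ of size $O(\varepsilon)$ makes $\ell^3+P_\varepsilon(\ell,\sigma)$ vanish to order nine at $s_0-\varepsilon$. Step 1 realizes it with $X=X_0+O(\varepsilon)$.

Choose $\delta>0$ so that $s_0$ is the only root of $\ell$ in $\operatorname{Re}s\ge s_0-\delta$. The roots of the perturbed $\Delta$ in this half-plane stay in a fixed compact set. By Rouché's theorem, there are exactly nine of them for small $\varepsilon$. The decay rate is therefore $2-\sqrt2+\varepsilon$.

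*Step 4: string stability.* The vector $E$ is proportional to the first column of $\operatorname{adj}(\ell I+X)$. On the imaginary axis, this column is
$$\big(\ell^2+c^2\sigma,\ -c\,\ell\sigma,\ -c^2\sigma^2\big)^{\mathsf T}+O\big(\varepsilon(1+|\omega|)^3\big).$$
There $|\ell|$ is comparable to $(1+|\omega|)^2$, and $|\sigma|$ to $1+|\omega|$. Thus $|E_2/E_1|=O(c+\varepsilon)$ and $|E_3/E_2|=O(c+\varepsilon/c)$, uniformly in $\omega$. Taking $c$ small and then $\varepsilon$ small gives string stability.

The last assertion of Theorem 3 follows from its three parts and Theorem 2. ∎
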